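# Walks that change direction: a sharp threshold for spectral alignment of directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Network alignment recovers the correspondence between the nodes of two noisy copies of a graph. Spectral methods for it have guarantees only when the noise vanishes. We show that on directed graphs, walks that change direction remove this restriction.

For correlated directed Erdős–Rényi graphs with correlation $\rho$ and mean degree $d\gg\log n$, we give a symmetric operator on pairs of nodes whose lowest eigenvalue separates from the rest exactly when $\rho^2>1/2$. Above this threshold, its eigenvector yields the exact correspondence in time $O(n^2d\log^2n)$. Below it, no fixed self-adjoint polynomial in the centred adjacency matrices has an informative outlier. On undirected graphs, none has one at any $\rho<1$.

A semidefinite version of the method works down to the same threshold when an adversary edits a constant fraction of the arcs, at all these densities. In contrast, editing a vanishing fraction defeats every node embedding with $o(d)$ bits per node. The main tool is an Ihara–Bass formula for two walkers that turn together.

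## 1 Introduction

Two email archives can record the same people under different pseudonyms, each missing messages that the other contains. *Network alignment* recovers who is who from the two graphs alone. RoleWalk [1] approaches it with a structural embedding. In its ablations, the mixed probes, which take one step forward and one step back, improve alignment on every noisy draw of the Enron benchmark. We ask how much a change of direction is worth. For spectral methods, it is the difference between vanishing and constant noise.

An alignment method faces three demands.

*Noise:* two records of a network typically disagree on a constant fraction of their arcs. Known guarantees for spectral methods and convex relaxations need this fraction to tend to zero [4, 5, 6].

*Robustness:* the disagreements need not be random. The algorithms that tolerate constant random noise in sparse graphs rest on local tree statistics [7–10]. These derive from degree fluctuations of order $\sqrt d$, which are small compared with $d$.

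*Cost:* the method should reduce to a few sparse matrix products.

Our method comes from a count. A walk of length $k$ has one type on an undirected graph. On a directed graph it has $2^k$ types, one for each sequence of forward and backward steps. Each type gives a statistic with correlation $\rho^k$ across the two graphs. The total squared signal is therefore $\sum_k(2\rho^2)^k$, which diverges at $\rho^2=1/2$. We show that the generating function of all these walks has an approximate inverse that is only quadratic in the adjacency matrices. That inverse is our operator.

**Contributions.**

- **A sharp spectral transition** at $\rho^2=1/2$, for an operator with no tuning parameter (Theorem 1), and **exact recovery** above it (Theorem 2).
- **Robustness at the same threshold** to a constant fraction of adversarial edits, for every $d\gg\log n$ (Theorem 3).
- **Matching limits.** No polynomial spectral method has an informative outlier below the threshold, or on undirected graphs (Theorem 4). Short embeddings cannot be robust (Proposition 5).

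## 2 Related work

**Spectral methods and relaxations.** Blondel et al. [2] introduced the map $X\mapsto AXB^\top+A^\top XB$ to measure similarity between the nodes of two directed graphs. EigenAlign [3] also works with Kronecker products. In correlated undirected models, guarantees hold at polynomially small noise for leading eigenvectors [4] and for the Birkhoff relaxation [6]. They hold at noise $1/\mathrm{polylog}\,n$ for GRAMPA [5].

**Constant correlation.** Mao, Rudelson and Tikhomirov [7] obtained exact recovery in sparse graphs at constant correlation close to 1. Tree statistics reach Otter's threshold $\rho^2>0.338$ [8, 9], and do so in time $n^{2+o(1)}$ at polylogarithmic degree [10]. At polynomial degree, Ding and Li [11] reach every constant correlation by guessing seeds. Huang et al. [12] treat dense geometric graphs with paths decorated by words over a set of seeds. Their exponential family of words is the closest precedent for our count. Here the arcs supply the alphabet, and no seed is guessed.

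**Adversarial noise.** Robust graph isomorphism is hard in the worst case under Feige's hypothesis [13]. Li [14] aligns dense Gaussian matrices after corruption of a principal minor on $o(n/\log^{20}n)$ nodes. We know of no published polynomial-time guarantee for sparse random graphs under a constant fraction of adversarial edits.

**Non-backtracking walks.** The passage from non-backtracking walks to a symmetric "Bethe Hessian" comes from community detection [15, 16]. Our moment bound and approximate Ihara–Bass argument adapt the strategy of Benaych-Georges, Bordenave and Knowles [17] to two walkers. Spectral gaps for tensor products are known for random unitaries and permutations [18, 19]. Semidefinite constraints make community detection robust in [20], and the constraints we use are those of [21]. Our rounding is a projected power iteration [22].

**Positioning.** What is new is the closed formula for two synchronised walkers, the threshold it locates, and the resulting algorithms. To our knowledge, Theorem 2 is the first guarantee for a seedless spectral alignment method at constant noise. Without an adversary, tree statistics reach lower correlations than ours. Our gains are in the spectral setting and in robustness.

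## 3 Method

**Model.** Fix $\rho\in[0,1]$. Let $p=p(n)\le1/2$ and $d=np$, with $d/\log n\to\infty$. Independently for each ordered pair $(u,v)$ of distinct nodes, draw two Bernoulli($p$) variables with correlation $\rho$. They say whether the arc $u\to v$ is present in $G$ and in $G'$. The nodes of $G'$ are then relabelled by a uniform permutation $\pi$, with matrix $\Pi_{u,\pi(u)}=1$. Set
$$A_{uv}=\frac{\mathbf 1\{u\to v\text{ in }G\}-p}{\sqrt{d(1-p)}},\qquad A_{uu}=0,$$
and define $B$ from $G'$ in the same way. Write $A_+=A$ and $A_-=A^\top$, and likewise for $B$. The norm $\|\cdot\|$ and the inner product of matrices are those of Frobenius.

**Two walkers that turn together.** On $n\times n$ matrices, whose entries score pairs of nodes, define
$$\mathcal CX=\sum_{i=\pm}A_iXB_i^\top,\qquad \mathcal NX=\sum_{i=\pm}\big(A_iA_i^\top X+XB_iB_i^\top\big).$$
The operator $\mathcal C$ moves one walker in each graph, both forward or both backward. The operator $\mathcal N$ applies the two mixed probes in one graph at a time. Our operator is
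$$\mathcal L=\mathcal N-\tfrac{3}{\sqrt2}\,\mathcal C .$$
Its quadratic form $Q(X)=\langle X,\mathcal LX\rangle$ is a positive multiple of
$$\sum_{i=\pm}\|A_iX-XB_i\|^2-\Big(1-\tfrac{2\sqrt2}{3}\Big)\sum_{i=\pm}\big(\|A_iX\|^2+\|XB_i\|^2\big).$$
This is the usual convex matching objective, taken in both directions, minus a fixed multiple of its natural normalisation.

**Spectral algorithm.** For a score matrix $S$, let $\mathrm{greedy}(S)$ be the permutation matrix obtained by scanning the entries in decreasing order and keeping each one whose row and column are still free.

1. Run $\lceil\log^2n\rceil$ power iterations of $80\,\mathrm{Id}-\mathcal L$ from a Gaussian matrix. Scale the result $X$ so that $\|X\|^2=n$.
2. Set $\Phi_{ux}=X_{ux}^2/(1+r_u+c_x)$, where $r_u$ and $c_x$ are the sums of squares in row $u$ and column $x$ of $X$.
3. Repeat $\Phi\leftarrow\mathrm{greedy}(A\Phi B^\top)$ for $\lceil\log_2n\rceil+2$ rounds.

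**Robust algorithm.** Form the two matrices from the edited graphs, and replace every singular value above 3 by 3. Call the results $\hat A,\hat B$, and let $\hat Q$ be the corresponding quadratic form. A positive semidefinite $n^2\times n^2$ matrix is the second-moment matrix of a random $n\times n$ matrix $X$, so the following is a semidefinite program:
$$\text{minimise }\ \mathbb E\,\hat Q(X)\quad\text{subject to}\quad \mathbb E\,XX^\top\preceq I,\quad \mathbb E\,X^\top X\preceq I. \tag{1}$$
Solve it to additive error 1, set $\Phi_{ux}=\mathbb E X_{ux}^2$, and return $\mathrm{greedy}(\hat A\Phi\hat B^\top)$.

Neither algorithm needs to know $\rho$.

## 4 Properties

Statements hold with probability tending to 1. Let $P$ be the orthogonal projection onto the line spanned by $\Pi$. The *overlap* of $X$ is $\|PX\|^2/\|X\|^2$. Proofs are in Appendix A.

**Theorem 1 (Sharp transition).** *Let $\lambda_1\le\lambda_2$ be the two lowest eigenvalues of $\mathcal L$.*

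*(a) For every $\rho$, we have $\mathcal L\succeq(1-\sqrt2\rho)P-o(1)\,\mathrm{Id}$.*

*(b) If $\rho^2<1/2$, then $\lambda_1\to0$, and every eigenvector for $\lambda_1$ has overlap $o(1)$.*

*(c) If $\rho^2>1/2$, there is $c=c(\rho)>0$ such that $\lambda_1\le-c$, $\lambda_2\ge-o(1)$, and the eigenvector for $\lambda_1$ has overlap at least $c$.*

Part (a) concerns all real matrices, not only permutations. Any matrix on which $Q$ is substantially negative must be correlated with the true correspondence.

**Theorem 2 (Exact recovery).** *If $\rho^2>1/2$, the spectral algorithm returns $\Pi$, using $O(n^2d\log^2n)$ arithmetic operations.*

**Theorem 3 (A constant fraction of adversarial edits).** *If $\rho^2>1/2$, there are $\varepsilon_0>0$ and $C$, depending only on $\rho$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every way of inserting or deleting at most $\varepsilon nd$ arcs in $G$ and $G'$, the robust algorithm matches all but $(C\varepsilon+o(1))n$ nodes correctly, in polynomial time.*

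The edits may depend on both graphs and on $\pi$. The constants do not deteriorate as the graphs become sparse. With $\rho=1$, the theorem solves robust isomorphism between almost every directed graph of these densities and every graph close to it.

To compare with other spectral methods, call *polynomial method* any self-adjoint operator
$$\mathcal TX=\sum_j p_j(A,A^\top)\,X\,q_j(B,B^\top),$$
where the finitely many noncommutative polynomials $p_j,q_j$ do not depend on $n$. The empirical distribution of its $n^2$ eigenvalues has a limit $\nu$, which does not depend on $\rho$.

**Theorem 4 (The threshold is optimal, and needs directions).** *If $\rho^2<1/2$, then for every polynomial method and every closed set $K\subset\mathbb R$,*
$$\frac{\|\mathbf 1_K(\mathcal T)\,\Pi\|^2}{\|\Pi\|^2}\le\Big(\frac{\nu(K)}{1-2\rho^2}\Big)^{1/2}+o(1).$$
*In the undirected model, the same holds for every $\rho<1$, with $1-\rho^2$ in place of $1-2\rho^2$.*

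Taking $K$ disjoint from the support of $\nu$ shows that all outlying eigenvectors together have vanishing overlap with $\Pi$.

**Proposition 5 (Short embeddings are not robust).** *Let a deterministic embedding describe each node with $o(d)$ bits. Then $o(nd)$ edits to $G'$ suffice to turn its embedding into a fixed table, which depends only on $n$, $p$ and the embedding. After these edits, any rule that sees $G'$ only through its embedding matches $o(n)$ nodes correctly in expectation.*

This covers RoleWalk with its 178 coordinates stored to $O(\log n)$ bits. Theorem 3 escapes the obstruction by running the walks in both graphs jointly.

## 5 Beyond one relation

A network with $q$ independent directed relations offers $r=2q$ types of step. The number 2 enters our calculations as the size of this alphabet. Replacing it by $r$ gives the operator $\mathcal N-\frac{r+1}{\sqrt r}\mathcal C$ and the candidate threshold $\rho^2=1/r$. The undirected case is $r=1$, where this threshold is 1, in agreement with Theorem 4. We leave multi-relational graphs and cell complexes to future work.

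## 6 Limitations

- **Degree.** We assume $d\gg\log n$. Exact recovery needs $d$ of order at least $\log n$, but Theorem 3 may extend to smaller degrees.
- **Optimality.** Theorem 4 concerns eigenvectors of polynomial methods. We do not prove that $1/2$ is the limit for all robust polynomial-time algorithms.
- **Size.** The spectral algorithm stores $n^2$ scores, and the semidefinite program is much larger. We report no experiments.

## 7 Conclusion

On a directed graph, the patterns of forward and backward steps form an exponentially large family of statistics. A single quadratic operator collects all of them. It aligns random directed graphs down to $\rho^2=1/2$, the best threshold for an outlier of any polynomial method, and its semidefinite version withstands a constant fraction of adversarial edits.

## A Proofs

Except in the proof of Proposition 5, we relabel so that $\Pi=I$. Then $PX=(\operatorname{tr}X/n)I$.

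The off-diagonal entries of $A$ and $B$ are centred, have variance $1/n$, and are at most $d^{-1/2}$ in absolute value. Let $\circ$ be the entrywise product and $J$ the all-ones matrix. With high probability:

- **(E1)** $\|A\|_{\rm op},\|B\|_{\rm op}\le3$.
- **(E2)** All row and column sums of $A\circ A$ and $B\circ B$ are $1+o(1)$.
- **(E3)** $\|A\circ B-\rho J/n\|_{\rm op}$ and $\|A\circ A-J/n\|_{\rm op}$ are $o(1)$.
- **(E4)** All entries of $AB^\top-\rho I$ are $o(1)$.

For (E1) we use [23, Corollary 3.12 and Remark 3.13]. A symmetric $N\times N$ matrix with independent centred entries bounded by $\sigma_*$, whose variances sum to at most 1 in each row, has operator norm above $2.9+s$ with probability at most $Ne^{-s^2/(C\sigma_*^2)}$. Apply this to the symmetric dilations of $A$ and $B$. The other three estimates follow from the scalar and matrix Bernstein inequalities, with summands of size $O(1/d)$ and total variance $O(1/d)$.

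### A.1 Counting double walks

A *step* is a triple $e=(u,v,i)$ with $u\ne v$ and sign $i=\pm$. It goes from $u$ to $v$, using the arc $u\to v$ if $i=+$ and the arc $v\to u$ if $i=-$. Its weights are $a_e=(A_i)_{uv}$ and $b_e=(B_i)_{uv}$. Its reverse $\bar e=(v,u,-i)$ uses the same arc and has the same weights.

A *double step* is a pair $(e,f)$ of **distinct** steps of the same sign. Its weight is $a_eb_f$. Its two steps use different arcs.

A *double walk* is a sequence of double steps in which each of the two components is a walk that never follows a step by its reverse. Its weight is the product of the weights of its double steps. Let $\mathcal B$ be the transfer matrix: its entry at $((e,f),(e',f'))$ is $a_{e'}b_{f'}$ if $(e',f')$ may follow $(e,f)$, and 0 otherwise.

**Lemma 6.** *With high probability, the spectral radius of $\mathcal B$ is at most $\sqrt2+o(1)$.*

*Proof.* Let $\ell=\lceil\log n\log\log n\rceil$. There are at most $2n^4$ double steps. Hence $\mathbb E\|\mathcal B^\ell\|^2\le2n^4\Sigma$, where $\Sigma$ is the sum, over pairs of double walks of length $\ell$, of the absolute value of the expected product of their weights.

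Such a pair consists of four walks. It contributes only if each arc that it uses is used at least twice. Suppose it uses $E$ arcs and $V$ nodes, and put $h=4\ell-2E\ge0$. Its contribution is then at most $n^{-E}d^{-h/2}$.

Its *shape* is the undirected, unlabelled multigraph formed by these arcs, together with the four walks on it. Given the shape, there are at most $n^V$ ways to label the nodes. It remains to direct the edges. The two steps of a double step have the same sign and use different edges, so the direction of every edge is determined by that of some other edge. The classes linked in this way have size at least two. There are thus at most $2^{E/2}\le2^\ell$ ways to direct the edges.

We now count shapes. Put $g=E-V+8$. A shape has at most four components, so $4\le g\le3\ell$. Call a node a *junction* if it is one of the at most eight endpoints of the walks, or if it has degree at least 3. Nodes other than endpoints have degree at least 2, because the walks do not backtrack. The identity $\sum_v(\deg v-2)=2g-16$ then shows that there are at most $2g$ junctions. They cut the multigraph into at most $3g$ paths, which we call chains.

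Each walk traverses whole chains. Each chain is traversed at least twice, and the total number of traversals is at most $6g+h$. A shape is determined by the ends and lengths of its chains and by the list of traversals, each chosen among at most $6g$ directed chains. So there are at most $\ell^{Cg}(6g)^h$ shapes with given $g$ and $h$, for an absolute constant $C$. Therefore
$$\Sigma\le2^\ell\sum_{g\ge4}\ \sum_{h\le4\ell}n^{8-g}\,\ell^{Cg}\Big(\frac{6g}{\sqrt d}\Big)^h .$$
We have $(6g/\sqrt d)^h\le e^{24g\ell/\sqrt d}=n^{o(1)g}$ and $\ell^C=n^{o(1)}$. Thus $\Sigma\le2^\ell n^{4+o(1)}$.

By Markov's inequality, $\|\mathcal B^\ell\|^2\le n^{10}2^\ell$ with high probability. The spectral radius is then at most $\sqrt2\,n^{5/\ell}=\sqrt2+o(1)$. ∎

### A.2 An Ihara–Bass formula for two walkers

For $0\le t\le1/\sqrt2$, define
$$M_t=(1-2t^2)\,\mathrm{Id}+\frac{t^2\mathcal N-t(1+t^2)\,\mathcal C}{1-t^2}.$$
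Then $M_{1/\sqrt2}=\mathcal L$. Direct expansion gives an identity that we use twice:
$$M_tY=Y-t\sum_{i=\pm}\big(A_iR_i-tR_{-i}B_i^\top+tY\big)\qquad\text{when}\quad R_i=\frac{YB_i^\top-tA_i^\top Y}{1-t^2}. \tag{2}$$

**Lemma 7.** *Fix $t_0<1/\sqrt2$. With high probability, $M_t+2\rho tP\succeq-o(1)\,\mathrm{Id}$ for all $t\in[0,t_0]$.*

*Proof.* Let $F_t$ be the operator whose entry at $((u,x),(v,y))$ is the sum of $t^{\rm length}\times\text{weight}$ over all double walks from $(u,x)$ to $(v,y)$, including the empty walk. By Lemma 6, this series converges and is continuous on $[0,t_0]$. Reversing walks shows that $F_t$ is symmetric. Also $F_0=\mathrm{Id}$.

We will prove that, uniformly in $X$ and $t$,
$$\big\|X-(M_t+2\rho tP)Y\big\|\le o(1)\|Y\|,\qquad\text{where }Y=F_tX. \tag{3}$$
This suffices. It shows that $F_t$ is injective for every $t\in[0,t_0]$, so $F_t$ is positive definite by continuity. Every $Y$ is then of the form $F_tX$ with $\langle Y,X\rangle\ge0$, and (3) gives the lemma.

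*Recursion.* Throughout, $e$ goes from $u$ to $v$, $f$ goes from $x$ to $y$, and both have sign $i$. We allow $e=f$. Let $Z_{ef}$ be the sum of $t^{\rm length}\times\text{weight}\times X(\text{end})$ over the double walks from $(v,y)$, including the empty one, whose first component does not begin with $\bar e$ and whose second does not begin with $\bar f$. Put $Z^\circ_{ef}=Z_{ef}\mathbf 1\{e\ne f\}$, and
$$U_e(x)=\sum_{f\text{ from }x}b_fZ^\circ_{ef},\qquad U'_f(u)=\sum_{e\text{ from }u}a_eZ^\circ_{ef}.$$
Sums over steps are over those of sign $i$. Splitting off the first double step gives
$$Y(u,x)-X(u,x)=t\sum_{i=\pm}\ \sum_{e\text{ from }u}a_eU_e(x). \tag{4}$$
Inclusion–exclusion on the two forbidden first steps gives
$$Z_{ef}=Y(v,y)-ta_eU_{\bar e}(y)-tb_fU'_{\bar f}(v)+ta_eb_fZ^\circ_{\bar e\bar f}. \tag{5}$$

*Norms.* Measure $U$, $U'$ and $Z$ by the square roots of
$$\sum_{e,x}a_e^2U_e(x)^2,\qquad\sum_{f,u}b_f^2U'_f(u)^2,\qquad\sum_{e,f}a_e^2b_f^2Z_{ef}^2,$$
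in each case taking the larger value over the two signs. Reversal of steps preserves these norms. Let $N$ be $\|Y\|$ plus the sum of the three norms. Write $\approx$ for equality up to an error of norm $o(N)$. We use three facts, which follow from (E2), Cauchy–Schwarz and the bound on the entries.

- Copying values from nodes to the steps that start there, or to those that end there, has norm at most $1+o(1)$.
- Summing over those steps with weights $a_e^2$ or $b_f^2$ has norm at most $1+o(1)$. Applied to a copy, it returns the original up to a relative error $o(1)$.
- Multiplying by $a_e$ or $b_f$ has norm at most $d^{-1/2}$.

By (5), $Z_{ef}\approx Y(v,y)$. When $e=f$, (5) reads
$$Z_{ee}=Y(v,v)-ta_eU_{\bar e}(v)-tb_eU'_{\bar e}(v). \tag{6}$$
Hence $\sum_ea_e^2b_e^2Z_{ee}^2=O(N^2/d)$, and so $Z^\circ\approx Z$.

*Eliminating $U$ and $U'$.* Define matrices
$$R_i(v,x)=(YB_i^\top)(v,x)-t\sum_{f\text{ from }x}b_f^2U'_{\bar f}(v),$$
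$$R'_i(u,y)=(A_iY)(u,y)-t\sum_{e\text{ from }u}a_e^2U_{\bar e}(y).$$
Both have norm $O(N)$. Multiply (5) by $b_f$, sum over $f$ from $x$, and remove the term $f=e$. This gives the exact identity
$$U_e(x)=R_i(v,x)-ta_e\sum_y(B_i)_{xy}U_{\bar e}(y)+ta_e\sum_{f\text{ from }x}b_f^2Z^\circ_{\bar e\bar f}-\mathbf 1\{x=u\}\,b_eZ_{ee}. \tag{7}$$
The last three terms have norm $O(N/\sqrt d)$, by (E1), the three facts and (6). Thus $U_e(x)\approx R_i(v,x)$. Symmetrically, $U'_f(u)\approx R'_i(u,y)$.

Inserting these into the definitions gives $R_i\approx YB_i^\top-tR'_{-i}$ and $R'_i\approx A_iY-tR_{-i}$. Therefore
$$R_i\approx\frac{YB_i^\top-tA_i^\top Y}{1-t^2}, \tag{8}$$
with a similar formula for $R'_i$. It follows that $N=O(\|Y\|)+o(N)$, so $N=O(\|Y\|)$.

*Conclusion.* Insert the exact identity (7) into (4). For each sign $i$, its four terms contribute to $\sum_ea_eU_e(x)$ as follows.

- The first gives exactly $A_iR_i$.
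- The second gives $\approx-tR_{-i}B_i^\top$, since $U_{\bar e}(y)\approx R_{-i}(u,y)$.
- The third gives $\approx tY$, since $Z^\circ_{\bar e\bar f}\approx Y(u,x)$.
- The fourth gives the diagonal matrix with entries $-\sum_{e\text{ from }u}a_eb_eZ_{ee}$. Substitute (6). By Cauchy–Schwarz, the terms in $U$ and $U'$ have norm $O(N/\sqrt d)$. What remains is $-(A_i\circ B_i)$ applied to the diagonal of $Y$, which is $\approx-\rho PY$ by (E3).

Hence
$$Y-X\approx t\sum_{i=\pm}\big(A_iR_i-tR_{-i}B_i^\top+tY\big)-2\rho tPY.$$
With (8) and (2), this proves (3). ∎

### A.3 A test vector

We use the Fock model of free circular variables [24]. Let $\mathcal H$ be spanned by vectors $\alpha_\pm,\beta_\pm$ with
$$\langle\alpha_i,\alpha_j\rangle=\langle\beta_i,\beta_j\rangle=\delta_{ij},\qquad\langle\alpha_i,\beta_j\rangle=\rho\,\delta_{ij}.$$
Let $\mathcal F=\bigoplus_{k\ge0}\mathcal H^{\otimes k}$, with unit vector $\Omega$ in degree 0.

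Left multiplication by $A_i$ acts on $\mathcal F$ as the sum of two operations: put $\alpha_i$ in front; or remove the first factor $h$, with coefficient $\langle\alpha_{-i},h\rangle$. Right multiplication does the same at the other end. The operators for $B_i$ use $\beta$ in place of $\alpha$. All these operators are bounded, left ones commute with right ones, and the two versions of each agree on $\Omega$.

So $q\mapsto q\Omega$ maps the polynomials in $A_\pm,B_\pm$ onto the tensors of finite degree, and it respects multiplication on both sides. For fixed polynomials,
$$\tfrac1n\big\langle q(A,B),q'(A,B)\big\rangle\longrightarrow\langle q\Omega,q'\Omega\rangle\quad\text{in probability.} \tag{9}$$

This is Wigner's moment calculation. In the expected normalised trace of a word of length $k$, each shape of closed walk with $V$ nodes and $E\le k/2$ arcs contributes $O(n^{V-1-E}d^{E-k/2})$. Only trees with every arc used twice survive. They give the sum over non-crossing pairings, which is the vacuum expectation in $\mathcal F$. The same count for two closed walks sharing an arc bounds the variance by $O(1/n)$.

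**Lemma 8.** *For $0<t<1/\sqrt2$ there is $\xi_t\in\mathcal F$ with*
$$\langle\Omega,\xi_t\rangle=1,\qquad\|\xi_t\|^2=\frac1{1-2t^2},\qquad M_t\xi_t=(1-2\rho t)\Omega.$$
*Moreover, $\langle\xi_t,\mathcal L\xi_t\rangle\to1-\sqrt2\rho$ as $t\uparrow1/\sqrt2$.*

*Proof.* Let
$$\xi=\sum_{k\ge0}t^k\sum_{i_1,\dots,i_k}\alpha_{i_1}\otimes\cdots\otimes\alpha_{i_k}\otimes\beta_{-i_k}\otimes\cdots\otimes\beta_{-i_1}.$$
The tensors in this sum are orthonormal, which gives the first two claims. Also $\xi=\Omega+t\sum_i\alpha_i\otimes\xi\otimes\beta_{-i}$. Consequently
$$A_j\xi=\alpha_j\otimes\xi+t\,\xi\otimes\beta_j,\qquad\xi B_j=\xi\otimes\beta_j+t\,\alpha_j\otimes\xi. \tag{10}$$
So, for $Y=\xi$, the vector $R_i$ in (2) equals $\xi\otimes\beta_{-i}$. We compute
$$A_iR_i=\alpha_i\otimes\xi\otimes\beta_{-i}+\rho\,\Omega+t\,\xi\otimes\beta_i\otimes\beta_{-i},\qquad R_{-i}B_i^\top=\xi\otimes\beta_i\otimes\beta_{-i}+\xi.$$
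Then (2) gives $M_t\xi=\xi-(\xi-\Omega)-2\rho t\,\Omega$, which is the third claim.

Put $s=\|\xi\|^2$ and $\gamma=\frac12\sum_j\langle\alpha_j\otimes\xi,\xi\otimes\beta_j\rangle$. By (10),
$$\langle\xi,\mathcal N\xi\rangle=4(1+t^2)s+8t\gamma,\qquad\langle\xi,\mathcal C\xi\rangle=4ts+2(1+t^2)\gamma.$$
These give $\langle\xi,M_t\xi\rangle=1-2t(1-t^2)\gamma$. Comparing with the third claim, $\gamma=\rho/(1-t^2)$. Therefore
$$\langle\xi,\mathcal L\xi\rangle=\frac{4(1-t/\sqrt2)}{1+\sqrt2\,t}+\frac{\rho\,\big(8t-3\sqrt2(1+t^2)\big)}{1-t^2},$$
which tends to $1-\sqrt2\rho$. ∎

Fix $t$ and $\eta>0$. Truncate $\xi_t$ at a large degree and evaluate the corresponding polynomial at $(A,B)$. By (9) and (E1), this gives a matrix $\Xi$ with $\|\Xi\|_{\rm op}=O_{t,\eta}(1)$ such that, with high probability,
$$\operatorname{tr}\Xi=(1+o(1))n,\qquad\|M_t\Xi-(1-2\rho t)I\|\le\eta\sqrt n, \tag{11}$$
and $\|\Xi\|^2/n$ and $Q(\Xi)/n$ are within $\eta$ of their values for $\xi_t$.

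### A.4 The spectrum

*Proof of Theorem 1.* (a) Fix $t<1/\sqrt2$ and put $\mathcal K=M_t+2\rho tP$. By (11), $\|\mathcal K\Xi-I\|\le2\eta\sqrt n$ for large $n$. For any $X$, let $s=\operatorname{tr}X/n$, so that $ns^2=\|PX\|^2\le\|X\|^2$. Lemma 7, applied to $X-s\Xi$, gives
$$-o(1)\|X\|^2\le\langle X-s\Xi,\mathcal K(X-s\Xi)\rangle=\langle X,\mathcal KX\rangle-ns^2+O_t(\eta)\|X\|^2.$$
Since $\eta$ is arbitrary, $M_t\succeq(1-2\rho t)P-o(1)\,\mathrm{Id}$. By (E1), $\|M_t-\mathcal L\|_{\rm op}=O(1/\sqrt2-t)$. Now let $t\uparrow1/\sqrt2$.

(b) Part (a) gives $\lambda_1\ge-o(1)$. By Lemma 8, $\langle\xi_t,\mathcal L\xi_t\rangle/\|\xi_t\|^2\to0$ as $t\uparrow1/\sqrt2$, so testing with $\Xi$ gives $\lambda_1\le o(1)$. By (a), the overlap of an eigenvector for $\lambda_1$ is at most $(\lambda_1+o(1))/(1-\sqrt2\rho)=o(1)$.

(c) Here $1-\sqrt2\rho<0$. Choose $t$ close to $1/\sqrt2$ and $\eta$ small, both depending only on $\rho$. Lemma 8 then gives a matrix with
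$$Q(\Xi)\le-c'n,\qquad\|\Xi\|_{\rm op}\le C', \tag{12}$$
for positive constants $c',C'$. So $\lambda_1\le-c'/C'^2$. Since $P$ has rank one, (a) gives $\lambda_2\ge-o(1)$. It also bounds the overlap below by $(|\lambda_1|-o(1))/(\sqrt2\rho-1)$. ∎

*Proof of Theorem 4.* For a word $w$ over $\{+,-\}$, let $W_w$ be the polynomial in $A_\pm$ whose image in $\mathcal F$ is $\alpha_{w_1}\otimes\cdots\otimes\alpha_{w_k}$. These polynomials form a basis. By (9),
$$\tfrac1n\langle W_w(A),W_{w'}(A)\rangle\to\delta_{ww'},\qquad\tfrac1n\langle W_w(A),W_{w'}(B)\rangle\to\rho^{|w|}\delta_{ww'},$$
and the first limit also holds for $B$.

The normalised trace of $X\mapsto pXq$ is $(\operatorname{tr}p/n)(\operatorname{tr}q/n)$. Hence the moments of the eigenvalue distribution of $\mathcal T$ converge to limits independent of $\rho$. By (E1), the spectrum stays in a fixed compact interval. This defines $\nu$.

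For a real polynomial $f$, write $f(\mathcal T)X=\sum c_{ww'}W_w(A)XW_{w'}(B)^\top$, a finite sum. Computing the Hilbert–Schmidt norm of this operator gives $\int f^2d\nu=\sum c_{ww'}^2$. On the other hand, by Cauchy–Schwarz,
$$\tfrac1n\langle I,f(\mathcal T)I\rangle\longrightarrow\sum_wc_{ww}\rho^{|w|}\le\Big(\int f^2d\nu\Big)^{1/2}\Big(\sum_{k\ge0}2^k\rho^{2k}\Big)^{1/2}.$$
Since $K$ is closed, we can choose $f\ge\mathbf 1_K$ on the compact interval, with $\int f^2d\nu$ arbitrarily close to $\nu(K)$. This proves the bound.

In the undirected model, (E1) and (9) hold by the same arguments, with a single letter for each graph. There is one word of each length, so the last sum becomes $1/(1-\rho^2)$. ∎

### A.5 Rounding and robustness

A *partial matching* is a 0/1 matrix with at most one 1 in each row and column. Every nonnegative matrix with row and column sums at most 1 is a convex combination of partial matchings. We call such a matrix a *fractional matching*. Its operator norm is at most 1.

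**Lemma 9.** *Fix $\rho>0$ and $c>0$. With high probability, the following holds for all $\varepsilon\ge0$ and all $\hat A,\hat B,\Phi$. Suppose that $\hat A,\hat B$ have operator norm at most 3, that $\|\hat A-A\|^2,\|\hat B-B\|^2\le2\varepsilon n$, and that $\Phi$ is a fractional matching with $\operatorname{tr}\Phi\ge cn$. Then $\mathrm{greedy}(\hat A\Phi\hat B^\top)$ makes at most $O_{\rho,c}(\varepsilon n)+o(n)$ errors.*

*Proof.* For partial matchings $\psi,\phi$, viewed as partial maps,
$$\langle\psi,A\phi B^\top\rangle=\sum_{u,v}A_{uv}B_{\psi(u)\phi(v)}.$$
Its mean is $\rho\operatorname{tr}\psi\operatorname{tr}\phi/n+O(1)$. Each term is at most $1/d$ in absolute value and has second moment at most $1/(nd)$. Each term shares an arc with at most two others, so the terms split into three families, each consisting of independent variables.

By Bernstein's inequality, a deviation of $\eta n$ has probability at most $6e^{-\Omega(\eta^2nd)}$. There are at most $(n+1)^{2n}$ pairs $(\psi,\phi)$, and $d\gg\log n$. So all deviations are $o(n)$. By linearity, the same holds with $\Phi$ in place of $\phi$.

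Put $S=\hat A\Phi\hat B^\top$ and $\theta=\rho\operatorname{tr}\Phi/n\ge\rho c$. We have $\|S-A\Phi B^\top\|\le6\sqrt{2\varepsilon n}$. Hence every partial matching $\psi$ with $k$ entries satisfies
$$|\langle\psi,S\rangle-\theta\operatorname{tr}\psi|\le6\sqrt{2\varepsilon nk}+o(n).$$
Apply this to the diagonal entries with score below $\theta/2$. Apply it again to the off-diagonal entries with score at least $\theta/2$ that the greedy rule selects. In both cases the left side is at least $k\theta/2$, so $k=O(\varepsilon n)+o(n)$.

Any other diagonal entry that is not selected is blocked by an entry of the second kind. Each such entry blocks at most two diagonal entries. ∎

*Proof of Theorem 2.* By (E1), $\|\mathcal L\|_{\rm op}<80$. With high probability, the normalised Gaussian start has a component of size at least $n^{-2}$ along the lowest eigenvector. By the gap in Theorem 1(c), step 1 returns that eigenvector up to sign and a relative error $o(1)$. Thus $(\operatorname{tr}X)^2\ge cn^2/2$.

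The matrix $\Phi$ of step 2 is a fractional matching. By Cauchy–Schwarz,
$$\operatorname{tr}\Phi\ge\frac{(\operatorname{tr}X)^2}{\sum_u(1+r_u+c_u)}=\frac{(\operatorname{tr}X)^2}{3n}\ge\frac{cn}{6}.$$
By Lemma 9 with $\varepsilon=0$, the first greedy round leaves $o(n)$ errors.

Now let $\Phi$ be a permutation matrix whose set $W$ of wrongly matched nodes has size $o(n)$. The matrix $\Phi-I$ is supported on $W\times W$ and has operator norm at most 2. By (E2) and (E4),
$$(A\Phi B^\top)_{ux}=\rho\,\delta_{ux}+o(1)+\mathrm{err}_{ux},\qquad|\mathrm{err}_{ux}|\le3\Big(\sum_{v\in W}A_{uv}^2\Big)^{1/2}.$$
Call $u$ *heavy* if $\sum_{v\in W}A_{uv}^2>\rho^2/100$. By (E3), the vector of these sums is within $o(\sqrt{|W|})$, in Euclidean norm, of the constant vector with entries $|W|/n=o(1)$. So there are $o(|W|)$ heavy rows.

In any other row, the diagonal score is at least $0.7\rho-o(1)$ and all other scores are at most $0.3\rho+o(1)$. Such a row is matched correctly unless a heavy row takes its column. The number of errors is therefore at most twice the number of heavy rows. It falls by at least half in each round, and reaches zero.

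Each of $A$ and $B$ is a sparse matrix plus a combination of $I$ and $J$. Multiplying it by an $n\times n$ matrix costs $O(n^2d)$ operations, and sorting the scores costs $O(n^2\log n)$. This gives the running time. ∎

*Proof of Theorem 3.* The edits change each of $A$ and $B$ by a matrix of squared norm at most $\varepsilon nd/(d(1-p))\le2\varepsilon n$. Capping the singular values is the Euclidean projection onto the convex set $\{\|\cdot\|_{\rm op}\le3\}$, which contains $A$ and $B$. Hence $\|\hat A-A\|^2,\|\hat B-B\|^2\le2\varepsilon n$.

For any feasible point of (1) and any fixed matrix $D$,
$$\mathbb E\|X\|^2\le n,\qquad\mathbb E\|DX\|^2\le\|D\|^2,\qquad\mathbb E\|XD\|^2\le\|D\|^2.$$
The form $Q$ is a fixed combination of inner products among the matrices $A_iX$ and $XB_i$. By Cauchy–Schwarz,
$$|\mathbb E\hat Q(X)-\mathbb EQ(X)|=O(\sqrt\varepsilon\,n)$$
uniformly over feasible points.

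By (12), the deterministic matrix $\Xi/C'$ is feasible, and $Q(\Xi/C')\le-c''n$ with $c''=c'/C'^2$. If $\varepsilon_0$ is small enough, the computed solution therefore has $\mathbb EQ(X)\le-c''n/2$. Theorem 1(a) then gives $\mathbb E(\operatorname{tr}X)^2\ge c''n^2$ for large $n$, since $\sqrt2\rho-1<1/2$.

The diagonal entries of the two constraints in (1) say that $\Phi_{ux}=\mathbb EX_{ux}^2$ is a fractional matching. Its trace is at least $\mathbb E(\operatorname{tr}X)^2/n\ge c''n$. Lemma 9 finishes the proof. All the high-probability events used here depend only on the unedited graphs, so the conclusion holds for all edits at once. ∎

*Proof of Proposition 5.* Let the embedding use $b=o(d)$ bits per node. With probability $1-o(1)$, the graph $G'$ has $nd\pm(nd)^{2/3}+O(d)$ arcs, which is $(1+o(1))nd$. Among the graphs with such a number of arcs, some set $\mathcal G$ of probability at least $2^{-bn-1}$ shares a single embedding table.

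Talagrand's inequality [25] states that, under a product measure, the convex distance to $\mathcal G$ exceeds $s$ with probability at most $e^{-s^2/4}/\Pr(\mathcal G)$. This probability is $o(1)$ for $s^2=4(b+1)n$. In the definition of convex distance, put equal weights on the arcs of $G'$. We obtain a graph $H\in\mathcal G$ that lacks at most $s\sqrt{|E(G')|}=o(nd)$ of these arcs. Both graphs have $(1+o(1))nd$ arcs, so they differ in $o(nd)$ arcs in total.

Finally, $\pi$ is independent of $G$. A rule that receives $G$ and a fixed table matches at most one node correctly in expectation. The exceptional event adds $o(n)$. ∎
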